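\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbf{E}}
\def\GG{\mathcal{G}}
\def\cS{\mathcal{S}}
\def\bS{\mathbb{S}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\Htwo{\mathcal{H}_2}
\def\Hinf{\mathcal{H}_\infty}
\def\MA{\overline{\mathbf{A}}}
\def\sn{|\!|\!|}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Worst-Case Power Gains for Which Static State Feedback Suffices:
A Converse to the Anisotropic Norm Bounded Real Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
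\maketitle

\begin{abstract}
This paper deals with attenuation of stationary Gaussian disturbances
whose spectral density is only known to lie in a given class. The
performance index of a linear discrete time invariant system is the
largest ratio of the output and input power norms over the class. We
determine all classes for which, on every plant, static state feedback
meets each performance threshold that dynamic linear state feedback can
meet. The only assumption is that the class contains a disturbance of
finite mean anisotropy; no symmetry, convexity or smoothness is imposed.
The property holds if and only if the index can be generated by a convex
constraint on two matrices, the covariance of the normalized disturbance
and its one-step prediction error covariance. Every such index has an
exact bounded real lemma, convex synthesis conditions, and suboptimal
output-feedback controllers of the plant order. For scalar disturbances
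these indices are exactly the anisotropic norms, with the $\Htwo$ and
$\Hinf$ norms as endpoints. For vector disturbances the anisotropic norms
are exactly those among them which are invariant under all-pass filtering
of the input. Under one more nondegeneracy condition, a similar
characterization is obtained for static controllers that also read a
fixed number of past values of the disturbance.
\end{abstract}

\section{Introduction}

The spectral density of a disturbance acting on a control system is
seldom known exactly. A common response is to specify a class of
admissible disturbances and to design the controller against the worst of
them. The choice of the class affects the complexity of the controller as
well as its performance. If the disturbance is white and the plant state
is measured, a static gain is optimal. If the disturbance is arbitrary,
static gains are again as good as dynamic controllers~\cite{KPR}. For a
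class between these extremes, a controller may profit from predicting the
disturbance, and the plant state need not carry the information required
for this.

Several intermediate criteria retain the simplicity of the $\Htwo$ and
$\Hinf$ designs. They include the $\Hinf$ entropy~\cite{MG}, the
auxiliary mixed $\Htwo/\Hinf$ cost~\cite{KR}, and the criterion
of~\cite{ZGBD}, in which white noise acts together with a causally
dependent signal of bounded power. Disturbances with finitely many
constrained covariance coefficients also lead to finite-dimensional
synthesis problems~\cite{Gusev,Scherer}.

The anisotropy-based theory, originated by I.G.\,Vladimirov, bounds the
relative entropy rate of the disturbance with respect to white noise with
a scalar covariance matrix~\cite{VKS,DVKS}. The resulting worst-case
power gain is the anisotropic norm. Tchaikovsky, Kurdyukov and Timin gave
a convex bounded real lemma for this norm~\cite{TKT1} and derived from it
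convex sufficient conditions for static state-feedback and full-order
output-feedback controllers~\cite{TKT2}.

Other criteria, which look no less natural, behave differently. The
optimal controller for the exact mixed $\Htwo/\Hinf$ problem has infinite
order when the constraint is active~\cite{Meg,MKHH}. Nonrational optimal
controllers are also reported for Wasserstein balls of disturbance
distributions~\cite{HKMH}. Outside the stochastic setting,
$\ell_1$-optimal state feedback can require arbitrarily high
order~\cite{DD}. Many further criteria and classes of spectral densities
are proposed in~\cite{VP}. The results on controller order mentioned
above treat one criterion at a time. They do not tell whether the
anisotropic norm is one of many tractable choices or is forced by
tractability.

This paper answers the question for worst-case power gains. We start from
any class of disturbances that has a member of finite mean anisotropy,
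and suppose that static state feedback is always as good as dynamic
linear state feedback. We prove that the gain is then generated by a
convex constraint on the covariance matrix and the prediction error
covariance matrix of the disturbance, and that every such constraint has
this property (Theorem~\ref{th:main}). Hence the gain obeys the
inequalities of~\cite{TKT2}, with a matrix in place of their scalar
multiplier and another convex function in their determinant inequality.
The class is not assumed to treat different frequencies or directions
alike. For scalar disturbances only the anisotropic norms remain, and for
vector disturbances they are singled out by all-pass invariance
(Theorem~\ref{th:aniso}). If the static controller may also read $\ell$
past values of the disturbance, then, under a further nondegeneracy
condition, the covariances of lags $1,\dots,\ell$ are the only additional
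quantities that can be constrained. Thus the covariance constraints
of~\cite{Gusev,Scherer}, combined with a matrix version of the anisotropy
constraint, exhaust the possibilities.

The sufficiency part follows the usual lines of semidefinite duality and
the changes of variables of~\cite{SGC,TKT2}. The main contribution is
necessity. We first show that the closed convex hull of the class is
invariant under passing to the maximum entropy spectrum with a given
state covariance. These spectra are due to Georgiou~\cite{Geo}, and the
link between minimax prediction and maximum entropy is
classical~\cite{Franke}. One such projection generally increases the
prediction error. Many projections along a slowly moving filter increase
it arbitrarily little, as in the dragging of a quantum state by frequent
measurements~\cite{AV}. We identify the limiting motion with a control
system on an orthogonal group, and its controllability shows that the
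motion has no invariants other than the matrices named above.

Section~\ref{s:ps} states the problem. Section~\ref{s:sol} solves it,
treating sufficiency first and necessity next. Examples are collected in
Section~\ref{s:ex}, and Section~\ref{s:con} concludes.

\subsection{Notation}

All systems have real coefficients. Transfer functions are written in the
unit delay $\zeta$, so that stable ones are analytic in the unit disc,
and $\widehat G(\omega):=G(\mathrm{e}^{i\omega})$. The $\Htwo$ norm is
$\|\cdot\|_2$. A matrix is stable if its spectral radius is less than
one. The symbols $\succ$, $\succeq$ refer to the semidefinite order,
$\col$ stacks its arguments, and $\ast$ marks a block determined by
symmetry.

A zero-mean stationary Gaussian sequence $(w_k)$ in $\R^m$ is identified
with its spectral measure $S$. Sums and convex combinations always refer
to spectral measures. Let $\bS$ be the set of sequences with
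$\E|w_k|^2=1$. It is convex, and compact for the convergence of each
covariance coefficient. We write
$$
\Gamma_p(S):=\cov\col(w_k,\dots,w_{k-p}).
$$
The error covariance of the best prediction of $w_k$ from
$w_{k-1},\dots,w_{k-p}$ is $Q_p(S)$. It decreases to the innovation
covariance $Q(S)$ as $p\to\infty$. We call $S$ \emph{regular} if
$Q(S)\succ0$; then all $\Gamma_p(S)$ are positive definite.

The following facts are standard~\cite{Hannan}. The map $S\mapsto Q(S)$
is monotone and positively homogeneous, and is unchanged by adding
finitely many atoms to $S$. The number $\ln\det Q(S)$ is the frequency
average of the logarithm of the determinant of the spectral density.
Every positive definite block Toeplitz matrix $\Gamma_p$ belongs to a
unique autoregressive sequence of order at most $p$, called an AR($p$)
sequence. For it $Q=Q_p$, and its prediction error filter is a matrix
polynomial invertible in the closed unit disc.

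\section{Problem statement}\label{s:ps}

Fix the disturbance dimension $m$. A plant is a system
\begin{equation}\label{plant}
\begin{bmatrix}x_{k+1}\\ z_k\end{bmatrix}
=\begin{bmatrix}A&B_w&B_u\\ C_z&D_{zw}&D_{zu}\end{bmatrix}
\begin{bmatrix}x_k\\ w_k\\ u_k\end{bmatrix},
\qquad x_k\in\R^{n_x},\quad w_k\in\R^m,
\end{equation}
with $(A,B_u)$ stabilizable. The dimensions of $x$, $u$, $z$ are
arbitrary. In particular, unlike~\cite{TKT2}, we allow $z$ to have more
than $m$ components. A controller is a finite-order linear time invariant
system
\begin{equation}\label{contr}
\xi_{k+1}=A_c\xi_k+B_cy_k,\qquad u_k=C_c\xi_k+D_cy_k,
\end{equation}
and is static if it has no state. For output feedback,
$y_k=C_yx_k+D_{yw}w_k$. Our main concern is the measurement
\begin{equation}\label{meas}
y_k=\col(x_k,w_{k-1},\dots,w_{k-\ell}),
\end{equation}
which for $\ell=0$ gives ordinary state feedback.

Let $\GG$ be a nonempty family of nonzero shaping filters in
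$\Htwo^{m\times m}$. The worst-case power gain of a stable rational
system $T$ with $m$ inputs is
\begin{equation}\label{gain}
\sn T\sn_\GG:=\sup_{G\in\GG}\frac{\|TG\|_2}{\|G\|_2}.
\end{equation}
A filter $G$ defines the element of $\bS$ with density
$\widehat G\widehat G^*/\|G\|_2^2$. The notations $\Gamma_p(G)$,
$Q_p(G)$, $Q(G)$ refer to this normalized sequence. Let $\cS\subset\bS$
be the closed convex hull of these sequences over $G\in\GG$. Then
$\sn T\sn_\GG^2$ is the largest output variance over $\cS$.

The mean anisotropy of $G$ can be written as
$$
\MA(G)=-\tfrac12\ln\det(mQ(G)),
$$
and is finite exactly when $Q(G)\succ0$. The family
$\GG_a=\{G:\MA(G)\leqslant a\}$ gives the anisotropic norm
$\sn T\sn_a$. This norm is continuous in $a$, equals $\|T\|_2/\sqrt m$ at
$a=0$, and tends to $\|T\|_\infty$ as $a\to\infty$~\cite{DVKS}. We put
$\sn T\sn_\infty:=\|T\|_\infty$.

A controller is \emph{$\gamma$-suboptimal} if it is internally
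stabilizing and the closed-loop system $T$ from $w$ to $z$ satisfies
$\sn T\sn_\GG<\gamma$. We say that $\GG$ \emph{has memory $\ell$} if, for
every plant with measurement~(\ref{meas}) and every $\gamma>0$, the
existence of a $\gamma$-suboptimal controller implies the existence of a
static one.

\begin{problem}\label{prob}
Given $\ell\geqslant0$, describe the gains~(\ref{gain}) of all families
$\GG$ that have memory $\ell$.
\end{problem}

\section{Problem solution}\label{s:sol}

Call a pair $(\Gamma,Q)$ \emph{admissible} if $\Gamma$ is a symmetric
block Toeplitz matrix of order $(\ell+1)m$ with diagonal blocks of unit
trace, $Q\succ0$ has order $m$, and $\Gamma\succeq\diag(Q,0)$.
Equivalently, $\Gamma\succ0$ and $0\prec Q\preceq Q_\ell$, where $Q_\ell$
is the prediction error covariance determined by $\Gamma$. For a nonempty
convex set $\Omega$ of admissible pairs define
\begin{align}
\GG_\Omega&:=\{G:\ \Gamma_\ell(G)=\Gamma,\ Q(G)\succeq Q
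\text{ for some }(\Gamma,Q)\in\Omega\},\label{GOm}\\
h(H,\Psi)&:=\sup_{(\Gamma,Q)\in\Omega}
\bigl(\tr H\Gamma-\tr\Psi Q\bigr).\notag
\end{align}
Since $\Omega$ is bounded, $h$ is a finite convex function of the
symmetric matrices $H$, $\Psi$. We show that the families~(\ref{GOm})
have memory $\ell$ and that, under a nondegeneracy assumption, they give
all the gains sought in Problem~\ref{prob}.

\subsection{Bounded real lemma}

Two constructions will be used more than once. Let $A$ be stable, and let
a matrix $X\succeq0$, partitioned like the covariance of $\col(x,w)$,
satisfy
\begin{equation}\label{stat}
X_{xx}=[A\ \ B]\,X\,[A\ \ B]^\T.
\end{equation}
Choose $K$ with $KX_{xx}=X_{wx}$, put
$\Sigma:=[-K\ \ I]X[-K\ \ I]^\T$, and suppose that $\Sigma\succ0$. Then
$$
X_{xx}=(A+BK)X_{xx}(A+BK)^\T+B\Sigma B^\T.
$$
A left eigenvector of $A+BK$ with eigenvalue of modulus at least one
would therefore annihilate $B$, and would be a left eigenvector of $A$
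with the same eigenvalue. Hence $A+BK$ is stable. The equations
\begin{equation}\label{markov}
x_{k+1}=Ax_k+Bw_k,\qquad w_k=Kx_k+e_k,
\end{equation}
with Gaussian white noise $e$ of covariance $\Sigma$, thus define a
stationary sequence $w$ with a rational shaping filter and
$\cov\col(x_k,w_k)=X$. Its innovation is $e$, since $x_k$ is a linear
function of the past of $w$. We call it the \emph{Markov sequence} of
$X$.

Next, solving $\Phi_0-A^\T\Phi_0A=2I$ and taking $\eta_0>0$ large, we get
\begin{equation}\label{L0}
L_0:=[A\ \ B]^\T\Phi_0[A\ \ B]-\diag(\Phi_0,\eta_0I_m)\preceq-I.
\end{equation}
If~(\ref{stat}) holds and $\tr X_{ww}=1$, then $\tr L_0X=-\eta_0$.

Now let $T$ have a realization $(\cA,\cB,\cC,\cD)$ with $\cA$ stable,
whose state $\chi_k$ includes a delay line storing
$w_{k-1},\dots,w_{k-\ell}$. For $\ell=0$ this is no restriction. Define
$J$ by $J\col(\chi_k,w_k)=\col(w_k,\dots,w_{k-\ell})$. Put
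$M:=[\cC\ \ \cD]^\T[\cC\ \ \cD]$ and
$$
N:=M+[\cA\ \ \cB]^\T\Phi[\cA\ \ \cB]-\diag(\Phi,0)-J^\T HJ,
$$
and let $N_{ww}$ be the last diagonal block of $N$, of order $m$.

\begin{lemma}\label{l:brl}
The inequality $\sn T\sn_{\GG_\Omega}<\gamma$ holds if and only if there
are symmetric matrices $\Phi$, $H$, $\Psi$ such that
\begin{equation}\label{brl}
h(H,\Psi)<\gamma^2,\qquad \Psi\prec-N_{ww},\qquad N\prec0.
\end{equation}
\end{lemma}

\begin{proof}
Suppose~(\ref{brl}) holds. Take a normalized disturbance from
$\GG_\Omega$ with an associated pair $(\Gamma,Q)\in\Omega$, and let
$X=\cov\col(\chi_k,w_k)$. The innovation is uncorrelated with the past,
so $X\succeq\diag(0,Q)$. By stationarity, the output variance is
$$
\tr MX=\tr NX+\tr H\Gamma\leqslant\tr N_{ww}Q+\tr H\Gamma
\leqslant h(H,\Psi).
$$

Conversely, suppose $\sn T\sn_{\GG_\Omega}<\gamma$. Call
$(X,\Gamma,Q)$ feasible if $X\succeq\diag(0,Q)$, $JXJ^\T=\Gamma$,
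and~(\ref{stat}) holds for $(\cA,\cB)$. If also $(\Gamma,Q)\in\Omega$,
the Markov sequence of $X$ has $\Sigma\succeq Q$ and belongs to
$\GG_\Omega$. Therefore
\begin{equation}\label{primal}
\tr MX\leqslant\sn T\sn_{\GG_\Omega}^2.
\end{equation}
Every pair in $\Omega$ has a feasible $X$, supplied by the AR($\ell$)
sequence of $\Gamma$. Taking convex combinations with a feasible triple
whose pair is in the relative interior of $\Omega$, we
extend~(\ref{primal}) to pairs in the closure $\overline\Omega$.

Take $\Phi_0$, $\eta_0$ from~(\ref{L0}) for $(\cA,\cB)$. Consider
$$
\tr\bigl(N(Y+\diag(0,Q))\bigr)+\tr H\Gamma
$$
on the compact convex set $Y\succeq0$, $\tr Y\leqslant\eta_0$,
$(\Gamma,Q)\in\overline\Omega$. This function is affine in
$(Y,\Gamma,Q)$ and affine in $(\Phi,H)$. Its infimum over $(\Phi,H)$ is
$\tr MX$ if $X=Y+\diag(0,Q)$ is feasible, and $-\infty$ otherwise.
By~(\ref{primal}) and the minimax theorem~\cite{Fan}, some $(\Phi,H)$
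satisfies
$$
\eta_0\lambda+h(H,-N_{ww})<\gamma^2,\qquad
\lambda:=\max\{0,\lambda_{\max}(N)\}.
$$
Add $t\Phi_0$ to $\Phi$ and $t\diag(\eta_0I_m,0)$ to $H$, with $t$
slightly larger than $\lambda$. This adds $tL_0$ to $N$, makes $N$
negative definite, and increases $h(H,-N_{ww})$ by at most $t\eta_0$.
Taking $\Psi$ slightly smaller than the new $-N_{ww}$
gives~(\ref{brl}).
\end{proof}

\begin{remark}\label{r:an}
For $\ell=0$, the admissible pairs with
$\det(mQ)\geqslant\mathrm{e}^{-2a}$ form a convex set $\Omega$, and
$\GG_\Omega=\GG_a$. For $\Psi\succ0$, the inequality of arithmetic and
geometric means gives
$h(\eta I,\Psi)\leqslant\eta-\mathrm{e}^{-2a/m}(\det\Psi)^{1/m}$.
Thus the conditions of~\cite[Lemma~1]{TKT2} imply~(\ref{brl}) with
$H=\eta I$. The set of all admissible pairs gives the $\Hinf$ norm.
\end{remark}

\subsection{State-feedback and output-feedback controllers}

\begin{theorem}\label{th:syn}
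Let $\Omega$ be a nonempty convex set of admissible pairs. Then
$\GG_\Omega$ has memory $\ell$. If a $\gamma$-suboptimal output-feedback
controller exists for this family, then there is one of order
$n_x+\ell m$.

For $\ell=0$, a $\gamma$-suboptimal state-feedback controller exists if
and only if the convex conditions
\begin{equation}\label{sf1}
h(H,\Psi)<\gamma^2,\qquad
\begin{bmatrix}\Psi-H&\ast&\ast\\ B_w&-\Pi&\ast\\ D_{zw}&0&-I
\end{bmatrix}\prec0,
\end{equation}
\begin{equation}\label{sf2}
\begin{bmatrix}-\Pi&\ast&\ast&\ast\\ 0&-H&\ast&\ast\\
A\Pi+B_u\Lambda&B_w&-\Pi&\ast\\
C_z\Pi+D_{zu}\Lambda&D_{zw}&0&-I\end{bmatrix}\prec0
\end{equation}
are feasible in $\Lambda$ and symmetric $H$, $\Psi$, $\Pi$. In that case
$u_k=\Lambda\Pi^{-1}x_k$ is such a controller.
\end{theorem}

\begin{proof}
Let $\ell=0$, and apply Lemma~\ref{l:brl} to the closed-loop system. When
$N\prec0$, stability of $\cA$ is equivalent to $\Phi\succ0$. With
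$P=\Phi^{-1}$, Schur complements turn the two matrix inequalities
in~(\ref{brl}) into
\begin{equation}\label{cl}
\begin{bmatrix}\Psi-H&\ast&\ast\\ \cB&-P&\ast\\ \cD&0&-I
\end{bmatrix}\prec0,\qquad
\begin{bmatrix}-P&\ast&\ast&\ast\\ 0&-H&\ast&\ast\\
\cA P&\cB&-P&\ast\\ \cC P&\cD&0&-I\end{bmatrix}\prec0.
\end{equation}
For a controller~(\ref{contr}) with $y=x$, delete the rows and columns
that correspond to $\xi$. What remains are the matrix inequalities
in~(\ref{sf1}), (\ref{sf2}) with $\Pi=P_{11}$ and
$\Lambda=D_cP_{11}+C_cP_{21}$. These in turn are~(\ref{cl}) for the static
gain $\Lambda\Pi^{-1}$.

For output feedback, add stable decoupled states until the controller
order is at least $n_x$, and perturb $P$ so that $P_{12}$ has full row
rank. The congruence and change of variables of~\cite{SGC} then
turn~(\ref{cl}) into the linear matrix inequalities
of~\cite[Theorem~2]{TKT2}, with $H$ in place of $\eta I$. The inverse
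change of variables, carried out in the proof of that theorem, yields a
controller of order $n_x$ satisfying~(\ref{cl}). In both reductions $H$
and $\Psi$ remain unchanged.

Let $\ell\geqslant1$. Append the delay line to the plant state, so
that~(\ref{meas}) is a measurement of the whole state. Suppose a
stabilizing controller satisfies~(\ref{brl}). Multiplying $N\prec0$ by
$\col(\zeta(I-\zeta\cA)^{-1}\cB,I)$ and its adjoint shows that
$\sum_{i,j=0}^\ell H_{ij}\zeta^{j-i}\succ0$ for $|\zeta|=1$. By the matrix
Fej\'er--Riesz theorem this function equals $\Theta^*\widetilde H\Theta$,
where $\widetilde H\succ0$ and
$\Theta(\zeta)=I+\Theta_1\zeta+\dots+\Theta_\ell\zeta^\ell$ is invertible
in the closed disc. Put
$$
H':=[I\ \Theta_1\ \cdots\ \Theta_\ell]^\T\widetilde H\,
[I\ \Theta_1\ \cdots\ \Theta_\ell].
$$
Each block diagonal of $H'-H$ sums to zero. Hence
$H'-H=\diag(\Delta,0_m)-\diag(0_m,\Delta)$ for a symmetric $\Delta$.
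Replace $H$ by $H'$ and add $\Delta$ to the delay-line block of $\Phi$.
This changes neither $N$ nor $h(H,\Psi)$.

Now take $\widetilde w_k=w_k+\sum_j\Theta_jw_{k-j}$ as the disturbance
input. The resulting plant has the same state, and the matrix
inequalities in~(\ref{brl}) become those of the case $\ell=0$ with
$\widetilde H$ and $\Psi$. The delay line is driven by the disturbance
alone and is stable both before and after the substitution, so
closed-loop stability is unaffected. Apply the reductions above to the
new plant and reverse the substitution.
\end{proof}

\subsection{Prediction plants and Markov projections}

We turn to necessity. In this and the next subsection $\GG$ is an
arbitrary family with memory $\ell$.

Call $x_{k+1}=Ax_k+Bw_k$ a \emph{test filter} if $A$ is stable,
$\rank B=m$, and $w_{k-1},\dots,w_{k-\ell}$ are fixed linear functions of
the stationary state $x_k$ for every stationary input. For $S\in\bS$ let
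$X(S):=\cov\col(x_k,w_k)$. If $X(S)\succ0$, the Markov sequence of $X(S)$
is called the \emph{Markov projection} of $S$ on the filter. For a delay
line of length $p\geqslant\max\{\ell,1\}$, it is the AR($p$) sequence of
$\Gamma_p(S)$.

\begin{lemma}\label{l:proj}
If $S\in\cS$ and $X(S)\succ0$ for a test filter, then the Markov
projection of $S$ on this filter belongs to $\cS$.
\end{lemma}

\begin{proof}
Let $X=X(S)$, and let $K$, $\Sigma$ be as in~(\ref{markov}). Take any
symmetric matrix $M$ of the same order as $X$. By~(\ref{L0}), for large
$t$ we can write $M-tL_0=[C\ \ D]^\T[C\ \ D]$. Then
$$
\E|Cx_k+Dw_k|^2=\tr MX(S')+t\eta_0
$$
under every $S'\in\bS$. Consider the plant
\begin{equation}\label{pred}
x_{k+1}=Ax_k+Bw_k,\qquad z_k=\col(w_k-u_k,\ Cx_k+Dw_k).
\end{equation}
Under a static controller $u_k$ is a linear function of $x_k$. The output
variance under $S$, and hence the squared gain, is then at least
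$\tr\Sigma+\tr MX+t\eta_0$. Since $\GG$ has memory $\ell$, the same lower
bound on the squared gain holds for all stabilizing dynamic controllers.

A dynamic controller can recover $w_{k-1}$ from
$Bw_{k-1}=x_k-Ax_{k-1}$. It can therefore produce $w-u=W(\zeta)w$ for any
matrix polynomial $W$ with $W(0)=I$. Thus, for all such $W$ and all $M$,
$$
\max_{S'\in\cS}\Bigl(\tr M(X(S')-X)+\E_{S'}|(Ww)_k|^2\Bigr)
\geqslant\tr\Sigma.
$$
The expression in parentheses is convex in $(M,W)$. It is affine and
continuous in $S'$, which ranges over a compact convex set. By the
minimax theorem~\cite{Fan}, a single $S'\in\cS$ makes it at least
$\tr\Sigma$ for all $(M,W)$. This forces $X(S')=X$ and
$\tr Q(S')\geqslant\tr\Sigma$.

Under $S'$ the predictor $Kx_k$ has error covariance $\Sigma$, so it is
the best predictor of $w_k$ from the entire past. Its error is therefore
white noise, and $S'$ is the sequence~(\ref{markov}).
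\end{proof}

\subsection{Transport of autoregressive disturbances}

We use the partial correlation coordinates of~\cite{MVK} in the following
form. Consider an AR($p$) sequence with $p>\ell$, and put
$n=(p-\ell)m$. Apply the Gram--Schmidt procedure to the components of
$w_{k-1},\dots,w_{k-p}$, in this order. Denote the result by
$x_k=\col(x'_k,x''_k)$, where $x'_k\in\R^{\ell m}$ and $x''_k\in\R^n$.
Then
\begin{equation}\label{lev}
w_k=C'x'_k+Cx''_k+Q^{1/2}\varepsilon_k,\qquad CC^\T=Q_\ell-Q,
\end{equation}
where $\varepsilon$ is the normalized innovation and $C'$ is determined
by $\Gamma_\ell$. For $\ell=0$ the terms involving $x'$ are absent.

Given $\Gamma_{j-1}\succ0$ with $j>\ell$, the $(j-\ell)$th block of $C$
is an invertible affine function of the covariance of lag $j$. Moreover,
$\Gamma_j\succ0$ if and only if $Q_j\succ0$. By induction,
$\Gamma_p\mapsto(\Gamma_\ell,C)$ is a homeomorphism onto the set of pairs
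with $\Gamma_\ell\succ0$ and $CC^\T\prec Q_\ell$. The matrix $\Gamma_j$
depends only on $\Gamma_\ell$ and the first $j-\ell$ blocks of $C$.

The next lemma is the central step.

\begin{lemma}\label{l:tr}
If two regular autoregressive sequences have the same $\Gamma_\ell$ and
the same $Q$, and one of them belongs to $\cS$, then so does the other.
\end{lemma}

\begin{proof}
Regard both as AR($p$) sequences with $p\geqslant\ell+2$. The AR($p$)
sequences with the given $\Gamma_\ell$ and $Q$ are parametrized by
$$
\mathcal F:=\{C\in\R^{m\times n}:CC^\T=Q_\ell-Q\}.
$$
Since $n>m$, the group $SO(n)$ acts transitively on $\mathcal F$ from the
right, so $\mathcal F$ is connected. The parameters whose sequences lie
in $\cS$ form a closed subset. It suffices to prove that this subset is
open. Let $C_0$ belong to it.

\emph{Step 1: a family of test filters.} For the sequence with parameter
$C_0$, the vector $v_k:=\col(x_k,\varepsilon_k)$ has identity covariance,
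and $x_{k+1}$ is a linear function of it. With $F:=[C'\ \ C_0]$, we have
\begin{equation}\label{real}
x_{k+1}=\begin{bmatrix}U\\ V\end{bmatrix}v_k,\qquad
w_k=Fx_k+Q^{1/2}\varepsilon_k
\end{equation}
for a matrix $U$ with $\ell m$ rows and a matrix $V=V_0$ with $n$ rows.
All these rows are orthonormal. Keep $U$, $F$, $Q$ fixed and let $V$ vary
in
$$
\mathcal V:=\{V:\ VV^\T=I_n,\ VU^\T=0\}.
$$
Substituting $\varepsilon_k=Q^{-1/2}(w_k-Fx_k)$ in~(\ref{real}) gives a
filter $x_{k+1}=A_Vx_k+B_Vw_k$. For $V=V_0$ it is the delay line of
length $p$, written in other coordinates. For every $V$, its $x'$ part is
the delay line of length $\ell$, again in other coordinates.

Consequently, on a neighbourhood $\mathcal V_0$ of $V_0$ in $\mathcal V$,
the pair $(A_V,B_V)$ is a test filter and
$\widetilde A_V:=A_V+B_VF$ is stable. For $V\in\mathcal V_0$, the
system~(\ref{real}) driven by standard white noise $\varepsilon$ defines
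a sequence $S_V$. Orthonormality of the rows gives $\cov v_k=I$.

These sequences include the AR($p$) sequences of all $C\in\mathcal F$
close to $C_0$. Indeed, the orbit map of a transitive action of a compact
group is open, so $C=C_0O$ with an orthogonal $O$ close to $I$. Replacing
$x''$ by $Ox''$ brings the sequence to the form~(\ref{real}) with $V$
close to $V_0$. The matrix $U$ is the same, because $x'_{k+1}$ is a fixed
linear function of $x'_k$ and $w_k$. It is thus enough to show that
$S_V\in\cS$ for all $V$ near $V_0$.

\emph{Step 2: horizontal curves.} Call a smooth curve $V(t)$,
$0\leqslant t\leqslant1$, in $\mathcal V_0$ horizontal if
$\dot VV^\T=0$. Fix $t$ and write $V=V(t)$. Feed the sequence $S_V$ into
the filter of $V(t+\delta)$, and denote the state by $x_k^\delta$. We
claim that
\begin{equation}\label{second}
\frac{d}{d\delta}\cov\col(x_k^\delta,w_k)\Big|_{\delta=0}=0.
\end{equation}
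Let $\dot x_k$ be the derivative of $x_k^\delta$ at $\delta=0$.
Differentiating the filter equation with $w$ fixed gives
$$
\dot x_{k+1}=A_V\dot x_k+\begin{bmatrix}0\\ \dot V\end{bmatrix}v_k.
$$
The vector $\dot x_k$ depends only on the past of $w$, so it is
uncorrelated with $\varepsilon_k$. Hence $Y:=\E\dot x_kx_k^\T$ satisfies
$$
Y=A_VY\widetilde A_V^\T+
\begin{bmatrix}0\\ \dot V\end{bmatrix}[U^\T\ \ V^\T]
=A_VY\widetilde A_V^\T.
$$
Both $A_V$ and $\widetilde A_V$ are stable, so $Y=0$. Thus $\dot x_k$ is
uncorrelated with $x_k$ and with $w_k$, which proves~(\ref{second}).

\emph{Step 3: repeated projection.} We show that
$S_{V(0)}\in\cS$ implies $S_{V(1)}\in\cS$ for every horizontal curve. For
$\theta=(K,\Sigma)$ near $\theta_*:=(F,Q)$, let $S(t,\theta)$ be the
sequence~(\ref{markov}) built on the filter of $V(t)$. In particular,
$S(t,\theta_*)=S_{V(t)}$.

For small $\delta$, the Markov projection of $S(t,\theta)$ on the filter
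of $V(t+\delta)$ is defined and has the form
$S(t+\delta,f(t,\delta,\theta))$. The function $f$ is obtained by solving
a Lyapunov equation with a stable matrix and a nonsingular regression. It
is therefore smooth near the compact set
$[0,1]\times\{0\}\times\{\theta_*\}$. Clearly $f(t,0,\theta)=\theta$,
and~(\ref{second}) gives $\partial_\delta f(t,0,\theta_*)=0$. So there is
a constant $c$ such that, near this set,
$$
|f(t,\delta,\theta)-\theta|\leqslant
c\,\delta\,(\delta+|\theta-\theta_*|)\qquad(\delta\geqslant0).
$$
Take $\delta=1/\nu$, $\theta_0=\theta_*$, and
$\theta_{j+1}=f(j\delta,\delta,\theta_j)$ for $0\leqslant j<\nu$. By
induction,
$$
|\theta_j-\theta_*|\leqslant\delta\bigl((1+c\delta)^j-1\bigr)
\leqslant\delta\,\mathrm{e}^c,
$$
so all the steps are defined for large $\nu$. By Lemma~\ref{l:proj},
every $S(j\delta,\theta_j)$ lies in $\cS$. As $\nu\to\infty$, the sequence
$S(1,\theta_\nu)$ tends to $S_{V(1)}$, which therefore lies in $\cS$.

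\emph{Step 4: controllability.} Let the $n+m$ rows of a matrix $Z$ be an
orthonormal basis of the orthogonal complement of the rows of $U$, the
first $n$ of them forming $V_0$. The map
$$
O\longmapsto V=[I_n\ \ 0]\,OZ
$$
from $SO(n+m)$ to $\mathcal V$ is open. Choose a connected open
neighbourhood $\mathcal O$ of the identity whose image lies in
$\mathcal V_0$.

Let $\Xi_{ij}$ be the skew-symmetric generator of rotations in the
coordinate plane $(i,j)$. If $i\leqslant n<j$, the leading $n\times n$
block of $\Xi_{ij}$ vanishes. The solutions of $\dot O=\pm\Xi_{ij}O$ in
$\mathcal O$ are then mapped to horizontal curves. These generators and
their commutators span all skew-symmetric matrices, since
$[\Xi_{ij},\Xi_{i'j}]=\pm\Xi_{ii'}$ for $i\ne i'$ and
$[\Xi_{ij},\Xi_{ij'}]=\pm\Xi_{jj'}$ for $j\ne j'$.

The Chow--Rashevskii theorem~\cite{AS} states that if a family of smooth
vector fields and their iterated brackets span each tangent space of a
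connected manifold, then any two points are joined by finitely many
integral arcs of these fields, run in either direction. Apply it in
$\mathcal O$ and use Step~3 on each arc. We obtain $S_V\in\cS$ for all
$V$ in the image of $\mathcal O$, which is a neighbourhood of $V_0$.
\end{proof}

\begin{lemma}\label{l:sat}
Let $S_j\in\cS$ be regular, and let
$(\Gamma_\ell(S_j),Q(S_j))\to(\Gamma,Q)$ with $Q\succ0$. Then $\cS$
contains every $S\in\bS$ with $\Gamma_\ell(S)=\Gamma$ and
$Q(S)\succeq Q$. In particular, whether a regular $S\in\bS$ belongs to
$\cS$ depends only on $(\Gamma_\ell(S),Q(S))$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:proj} we may replace $S_j$ by its projection on a delay
line. If the delay lines are long enough, the assumed convergence
persists. So let $S_j$ be autoregressive. Since $\Gamma\succ0$,
$$
R_j:=Q_\ell(S_j)-Q(S_j)\longrightarrow R:=Q_\ell(S)-Q.
$$
Fix $p>\ell$, and let $C$ be the parameter in~(\ref{lev}) associated with
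$\Gamma_p(S)$. Then $CC^\T=Q_\ell(S)-Q_p(S)\preceq R$. Hence
$C=R^{1/2}Y$ for some $Y$ with $YY^\T\preceq I$.

Consider the AR($p+1$) sequence with coordinates
$$
\Gamma_\ell(S_j),\qquad R_j^{1/2}\bigl[\,Y\ \ (I-YY^\T)^{1/2}\bigr].
$$
Its innovation covariance is $Q(S_j)$, so it lies in $\cS$ by
Lemma~\ref{l:tr}. As $j\to\infty$, its matrix $\Gamma_p$ tends to
$\Gamma_p(S)$. Since $p$ is arbitrary and $\cS$ is closed, $S\in\cS$.
\end{proof}

\subsection{Characterization of disturbance families}

The solution to Problem~\ref{prob} is the following.

\begin{theorem}\label{th:main}
Let $\ell\geqslant0$. Suppose that $\GG$ contains a filter $G_*$ with
$Q(G_*)\succ0$ and, if $\ell\geqslant1$, with
$Q(G_*)\prec Q_\ell(G_*)$. Then $\GG$ has memory $\ell$ if and only if
there is a nonempty convex set $\Omega$ of admissible pairs such that
$$
\sn T\sn_\GG=\sn T\sn_{\GG_\Omega}
$$
for all stable rational systems $T$ with $m$ inputs.
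\end{theorem}

\begin{proof}
Sufficiency is contained in Theorem~\ref{th:syn}. Suppose $\GG$ has
memory $\ell$, and write $d(S):=(\Gamma_\ell(S),Q(S))$. We will find a
convex set $\Omega$ such that
\begin{itemize}
\item[(a)] each pair in $\Omega$ is $d(S)$ for a regular $S\in\cS$;
\item[(b)] the sequences $S\in\cS$ with $d(S)\in\Omega$ are dense in
$\cS$.
\end{itemize}
This is enough. By (a) and Lemma~\ref{l:sat}, the normalized sequences of
$\GG_\Omega$ lie in $\cS$. If $d(S)\in\Omega$, the AR($p$) sequences of
$\Gamma_p(S)$, $p\geqslant\ell$, belong to $\GG_\Omega$ and converge to
$S$. By (b), the sequences of $\GG_\Omega$ are dense in $\cS$, and the two
gains coincide.

\emph{The case $\ell=0$.} Let $\Omega$ consist of $d(S)$ for all regular
$S\in\cS$. Property (b) follows by taking convex combinations with the
sequence of $G_*$. For $(\Gamma,Q)\in\Omega$, consider white noise of
covariance $Q$ plus an independent constant random vector of covariance
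$\Gamma-Q$. This sequence has $d=(\Gamma,Q)$, so it lies in $\cS$ by
Lemma~\ref{l:sat}. Its spectral measure is linear in $(\Gamma,Q)$. Since
$\cS$ is convex, so is $\Omega$.

\emph{The case $\ell\geqslant1$.} Let $\mathfrak D$ be the convex set of
admissible pairs with $\Gamma\succ\diag(Q,0)$, that is, with
$Q\prec Q_\ell$. Put $\Omega:=d(\cS)\cap\mathfrak D$. This set is
nonempty by assumption and satisfies (a). By~(\ref{lev}), each point of
$\mathfrak D$ is $d(S)$ for some AR($\ell+1$) sequence. Hence $\Omega$ is
closed in $\mathfrak D$, by Lemma~\ref{l:sat}.

We first prove that $\Omega$ is locally convex. Fix
$(\Gamma^0,Q^0)\in\mathfrak D$. Let $W$ be the prediction error filter of
$\Gamma^0$ and $Q^0_\ell$ its error covariance. Denote by $S_W[Q]$ the
spectral measure of $W^{-1}e$, where $e$ is white noise of covariance
$Q$. It is linear in $Q$, and
$$
\Gamma^0-\Gamma_\ell(S_W[Q^0])=\Gamma_\ell(S_W[Q^0_\ell-Q^0])\succ0.
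$$
Thus $\Gamma-\Gamma_\ell(S_W[Q])\succ0$ for $(\Gamma,Q)$ in a ball in
$\mathfrak D$ around $(\Gamma^0,Q^0)$. This block Toeplitz matrix is
$\Gamma_\ell(\mu)$ for a spectral measure $\mu$ with finite support and a
positive definite atom at $\omega=0$. To see this, subtract the
contribution of a small such atom and apply Carath\'eodory's convex hull
theorem to the remainder. The sequence
\begin{equation}\label{rep}
S_W[Q]+\mu
\end{equation}
has $d=(\Gamma,Q)$. By Lemma~\ref{l:sat}, it lies in $\cS$ if
$(\Gamma,Q)\in\Omega$. For fixed $W$, convex combinations of
sequences~(\ref{rep}) have the same form, and $d$ is affine on them. So
the intersection of $\Omega$ with the ball is convex.

Next, any regular $S\in\bS$ with a positive definite atom at $\omega=0$
has $d(S)\in\mathfrak D$. Otherwise $b^\T(Q_\ell(S)-Q(S))b=0$ for some
$b\ne0$. With $W_S$ the prediction error filter of $\Gamma_\ell(S)$, the
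scalar sequence $b^\T W_Sw$ would then be a component of the innovation,
hence white. But it has an atom, since $W_S(1)$ is invertible.

Taking convex combinations with one sequence~(\ref{rep}) from $\cS$ now
proves (b). The same observation shows that $d$ maps the segment between
any two sequences~(\ref{rep}) from $\cS$, with possibly different $W$,
into $\Omega$. Along this segment the densities are uniformly positive
definite and vary continuously in the uniform norm. By monotonicity and
homogeneity, $Q$ is continuous along it. So $\Omega$ is path connected.

Join two points of $\Omega$ by a path in $\Omega$, and let
$\mathfrak C\subset\mathfrak D$ be the convex hull of the path. The set
$\Omega\cap\mathfrak C$ is compact and locally convex. By the
Tietze--Nakajima theorem~\cite{BK}, a closed, connected, locally convex
subset of Euclidean space is convex. Hence the component of
$\Omega\cap\mathfrak C$ containing the path is convex, and contains the
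segment between the two points.
\end{proof}

\begin{corollary}
Let $\GG$ contain a filter of finite mean anisotropy and have memory $0$.
Then its gain is characterized by~(\ref{brl}) for a finite convex
function $h$. The convex conditions~(\ref{sf1}), (\ref{sf2}) are
necessary and sufficient for $\gamma$-suboptimal state feedback. Every
threshold achievable by output feedback is achievable at order $n_x$.
\end{corollary}

\begin{remark}
The proof of necessity uses only the stable plants~(\ref{pred}), in which
the control does not affect the state. Under the assumptions of
Theorem~\ref{th:main}, if static controllers suffice for these prediction
problems, they suffice for all plants. The condition
$Q(G_*)\prec Q_\ell(G_*)$ says that lags beyond $\ell$ help to predict
every nonzero linear combination of the components of that one
disturbance. Lemma~\ref{l:sat} does not require it.
\end{remark}

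\subsection{Characterization of the anisotropic norm}

Call the gain~(\ref{gain}) \emph{all-pass invariant} if
$\sn TU\sn_\GG=\sn T\sn_\GG$ for all $T$ and all stable rational
$m\times m$ systems $U$ that are unitary on the unit circle. For $m=1$
every gain has this property.

\begin{theorem}\label{th:aniso}
Let $\GG$ contain a filter of finite mean anisotropy. Its gain equals
$\sn\cdot\sn_a$ for some $a\in[0,\infty]$ if and only if $\GG$ has memory
$0$ and the gain is all-pass invariant. In particular, for $m=1$ an
arbitrary family has memory $0$ if and only if its gain equals
$\sn\cdot\sn_a$ for some $a\in[0,\infty]$.
\end{theorem}

\begin{proof}
The anisotropic norms have memory $0$ by Remark~\ref{r:an} and
Theorem~\ref{th:syn}. They are all-pass invariant, since pointwise
unitary conjugation preserves the trace and the determinant of a spectral
density.

Conversely, let the two properties hold. Up to adding a multiple of $I$,
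every Hermitian trigonometric polynomial with real coefficients has the
form $\widehat T^*\widehat T$. By separation, the gain therefore
determines the compact convex set $\cS$. So $\cS$ is invariant under
$S\mapsto USU^*$ for stable rational all-pass $U$. Stability can be
dropped, because multiplying $U$ by a scalar Blaschke product does not
change $USU^*$.

For $S$ with a density, the invariance extends to every measurable
unitary function $U$ on $[0,\pi]$, continued by
$U(-\omega)=\overline{U(\omega)}$. Indeed, after multiplication by a
suitable constant phase on $[0,\pi]$, we have $U=(I+Y)(I-Y)^{-1}$ almost
everywhere, with $Y$ skew-Hermitian. Approximate $Y$ almost everywhere by
skew-Hermitian trigonometric polynomials with real coefficients, and use
dominated convergence.

Let $S\in\bS$ be regular, with a density whose eigenvalues are
$\lambda_1(\omega),\dots,\lambda_m(\omega)$. By Lyapunov's convexity
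theorem, $[0,\pi]$ splits into $m$ sets, each carrying the fraction $1/m$
of the integral of every $\lambda_i$ and every $\ln\lambda_i$.
Diagonalize the density, and on the $j$th set permute the eigenvalues
cyclically by $j$ places. The resulting sequence $\widetilde S$ has
independent components, and
$$
\Gamma_0(\widetilde S)=I/m,\qquad
Q(\widetilde S)=(\det Q(S))^{1/m}I.
$$
Moreover, $S\in\cS$ if and only if $\widetilde S\in\cS$. By
Lemma~\ref{l:sat}, if $\cS$ contains a density of some finite mean
anisotropy, it contains all normalized densities of the same or smaller
mean anisotropy.

Let $a$ be the supremum of the finite mean anisotropies of densities in
$\cS$. These densities are dense in $\cS$, by the proof of
Theorem~\ref{th:main}. Continuity of the anisotropic norm in $a$ gives
$\sn T\sn_\GG=\sn T\sn_a$. Finally, for $m=1$ every nonzero filter in
$\Htwo$ has finite mean anisotropy.
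\end{proof}

\section{Examples}\label{s:ex}

\subsection{Families with finite memory}

Let $\ell=0$, and split $w=\col(w^1,w^2)$ with $w^1\in\R^{m_1}$,
$0<m_1<m$. For $0<c<1/m_1$, let $\Omega$ consist of the admissible pairs
whose leading blocks of order $m_1$ both equal $cI$. Then $w^1$ is white
and uncorrelated with the past of $w$, while $w^2$ has fixed power and
may depend causally on $w^1$. This is a discrete-time form of the signal
model of~\cite{ZGBD}. Its gain is not an anisotropic norm, since it is a
multiple of the $\Htwo$ norm on systems driven by $w^1$ and a multiple of
the $\Hinf$ norm on systems driven by $w^2$. So all-pass invariance
cannot be omitted from Theorem~\ref{th:aniso} when $m>1$.

For $\ell\geqslant1$, convex constraints on $\Gamma$ alone give
normalized classes of the type studied in~\cite{Gusev,Scherer}. Adding
$\det(mQ)\geqslant\mathrm{e}^{-2a}$ keeps $\Omega$ convex. By
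Theorem~\ref{th:syn}, an anisotropy bound can thus be combined with
covariance data without raising the memory $\ell$ or the order bound
$n_x+\ell m$.

\subsection{Families with no finite memory}

Let $m=1$, and fix any $\ell\geqslant0$. For $0<q<1$, let $S_q$ have the
constant density $q$ and equal atoms of total power $1-q$ at the
$(\ell+1)$th roots of unity. Then $\Gamma_\ell(S_q)=I$ and $Q(S_q)=q$.

\emph{Contaminated white noise.} For $0<\epsilon<1$, let $\GG$ consist of
the filters with $|\widehat G|^2\geqslant(1-\epsilon)\|G\|_2^2$. Then
$$
\sn T\sn_\GG^2=(1-\epsilon)\|T\|_2^2+\epsilon\|T\|_\infty^2,
$$
and $S_{1-\epsilon}\in\cS$. The sequence
$w_k=\sqrt\epsilon\,w_{k-\ell-1}+e_k$ with $\E e_k^2=1-\epsilon$ has the
same $\Gamma_\ell$ and $Q$ as $S_{1-\epsilon}$. The minimum of its
density is $(1-\epsilon)/(1+\sqrt\epsilon)^2$, so it is not in $\cS$. By
Lemma~\ref{l:sat}, the family does not have memory $\ell$.

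\emph{Wasserstein balls at fixed power.} For $0<c<1$, take the normalized
densities $s$ with
$$
\frac1{2\pi}\int_{-\pi}^\pi\sqrt{s}\,d\omega\geqslant c.
$$
This means that the squared Wasserstein distance per time step from
standard white noise is at most $2-2c$~\cite{GNS}. The family contains
densities of period $2\pi/(\ell+1)$ which are very small on a set of
small measure, so that $\Gamma_\ell=I$ and $0<Q=q<c^2$. By the
Cauchy--Schwarz inequality, every $S\in\cS$ satisfies
$$
c^2\leqslant\int\varphi\,dS\cdot
\frac1{2\pi}\int_{-\pi}^\pi\frac{d\omega}{\varphi}
$$
for all positive continuous $\varphi$. Let $\varphi$ take values in
$[\delta,1]$, equal $\delta$ at the atoms of $S_q$, and equal $1$ outside
intervals of length $\delta^2$ around them. For $S=S_q$ the right-hand
side tends to $q$ as $\delta\to0$. Hence $S_q\notin\cS$, and again the
family does not have memory $\ell$.

\emph{Uniformly integrable families.} If the normalized densities of
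$\GG$ are uniformly integrable, for instance bounded in $L_r$ for some
$r>1$, no element of $\cS$ has an atom. On the other hand, the proof of
Theorem~\ref{th:main} realizes every pair with $0<Q<Q_\ell$ by a sequence
with an atom. By Lemma~\ref{l:sat}, such a family can have memory $\ell$
only if all its members are AR($\ell$) sequences.

\section{Conclusion}\label{s:con}

We have characterized the worst-case power gains for which static state
feedback is as good as dynamic linear state feedback on every plant,
assuming only that one admissible disturbance has finite mean anisotropy.
They are the gains generated by convex constraints on the covariance and
the prediction error covariance of the normalized disturbance. All of
them admit exact convex synthesis conditions of the type introduced for
the anisotropic norm in~\cite{TKT2}. The anisotropic norms are the only
ones for scalar disturbances, and the only all-pass invariant ones in
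general. Under an additional nondegeneracy condition, access to $\ell$
past disturbance values allows precisely $\ell$ more covariance lags to
be constrained.

The results concern the ratio~(\ref{gain}). Worst-case variances over
classes whose power is not normalized are not classified here. Neither
are the families for which a bounded number of freely designed controller
states is sufficient.

\end{document}
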